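\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NH}{\mathcal{N}_H}

\begin{document}

\title{\bf A One-inequality Proof of the Optimal Noise Formula in Privacy-aware Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem behind the privacy-aware Gaussian process regression of Tuo, Chen and Bhattacharya: among the positive semi-definite matrices that dominate a symmetric matrix $B$, the positive part $B^+$ is the only one of least trace. The idea is to bound the squared distance from a feasible matrix to $B^+$ by a multiple of its excess trace. This bound takes one line of computation. It gives optimality and uniqueness together, with no duality, no compactness and no analysis of the equality case. We also derive the two companion theorems on infinite sets of sensitive inputs from a classical variational formula, and show by an example that one of them needs an inclusion hypothesis left implicit in its original statement.
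\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this article is to simplify the mathematics of a privacy-aware learning method. The method serves a data owner who wants to publish a Gaussian process (GP) regression model, but does not want it to predict well at certain inputs. A satellite operator, for instance, may share a trajectory to help avoid collisions while concealing one segment of it. Noise added to the data conceals the segment, but it also makes the model less useful, so the owner wants as little noise as possible.

\citet{tuo2023} found the best Gaussian noise in closed form. Their formula rests on their Theorem 1, which we regard as the main theorem: the semi-definite program (SDP) of minimizing $\Tr(A)$ under $A\geq 0$ and $A\geq B$ has $B^+$ as its unique solution. Their Theorems 2 and 3 carry the formula over to infinite sets of sensitive inputs.

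The earlier proofs of the main theorem that we know need a separate argument for uniqueness, in which the structure of a minimizer is worked out. In this work that argument is removed. We prove directly that each feasible $A$ satisfies
\[
\|A-B^+\|_F^2\leq L\{\Tr(A)-\Tr(B^+)\}
\]
for an explicit $L>0$. Apart from the spectral theorem, which is needed to define $B^+$, the proof uses only that $\mu^2\leq L\mu$ for $0\leq\mu\leq L$. We prove the two companion theorems as well, so that no result of \citet{tuo2023} is assumed. Our theorems are numbered as theirs.

Section \ref{sec:notation} fixes the notation, and Section \ref{sec:formulation} recalls the privacy problem and the earlier work on its SDP. The theorems are stated and illustrated in Section \ref{sec:meth}. Section \ref{sec:discussion} compares the proofs. All proofs are given in full in the Supplementary Material that follows it.

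\section{Notation for GP regression and matrices}\label{sec:notation}

Let $f$ be a GP on $\R^d$ with known mean and covariance function $K$. The data vector $Y$ consists of the values of $f$ at $X=(x_1,\ldots,x_n)$ plus an independent $N(0,V)$ error. For finite lists of points $S=(s_i)$ and $T=(t_j)$, write $K_{S,T}=(K(s_i,t_j))_{ij}$, and likewise for other kernels. Then $Y$ has covariance matrix $C:=K_{X,X}+V$, which we take to be nonsingular. Observing $Y$ lowers the covariance matrix of $f(S)$ by $K_{S,X}C^{-1}K_{X,S}$ \citep{rasmussen2006}.

For real symmetric matrices, $A\geq B$ means that $A-B$ is positive semi-definite (PSD). Let $v_1,\ldots,v_n$ be an orthonormal basis with $Bv_i=\lambda_iv_i$. The \textit{PSD part} of $B$ is the symmetric matrix $B^+$ with $B^+v_i=\max(\lambda_i,0)v_i$. The trace and the Frobenius norm of any matrix $D$ can be computed in this basis:
\begin{equation}\label{eq:basis}
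\Tr(D)=\sum_{i=1}^n v_i^TDv_i,\qquad \|D\|_F^2=\sum_{i=1}^n\|Dv_i\|^2.
\end{equation}

\section{Privacy formulation and its semi-definite program}\label{sec:formulation}

\citet{tuo2023} work with the inferential privacy of \citet{calmon2012}, which limits what an adversary can learn about a designated quantity. The owner releases $Y+Z$, where $Z\sim N(0,\Sigma)$ is independent of $f$ and $Y$, and loses utility $\mathbb{E}\|Z\|^2=\Tr(\Sigma)$. Given a finite set $S$ of \textit{sensitive inputs} and a positive definite tolerance matrix $\Delta$, the release must satisfy
\begin{equation}\label{eq:privacy}
K_{S,X}(C+\Sigma)^{-1}K_{X,S}\leq\Delta.
\end{equation}
The usual Schur complement argument makes this constraint linear. Consider the quadratic form $a^T(C+\Sigma)a-2a^TK_{X,S}c+c^T\Delta c$. Minimizing over $a$ shows that it is non-negative for all $(a,c)$ exactly when (\ref{eq:privacy}) holds. Minimizing over $c$ shows that it is non-negative exactly when $\Sigma\geq B:=K_{X,S}\Delta^{-1}K_{S,X}-C$. The owner's problem is therefore an instance of
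\begin{equation}\label{eq:SDP}
\min_A\Tr(A)\quad\text{subject to: } A\geq0,\ A\geq B.
\end{equation}

Problem (\ref{eq:SDP}) has a history outside privacy. Up to a shift, it is the dual of the two-state discrimination problem of \citet{helstrom1976}, and \citet{bae2013} derives uniqueness for such dual problems from their optimality conditions. Its solution is also a special case of Theorem 1 of \citet{gaubert2017}, whose proof sketch uses the SDP optimality conditions and a characterization of minimal upper bounds. Recently, \citet[Theorem 3]{ma2026} treated real upper bounds of two Hermitian matrices. There, existence comes from compactness, and uniqueness from averaging two minimizers and applying a null-space criterion. The shortest earlier proof we know is a folklore comparison of diagonal entries in an eigenbasis of $B$. It is the closest to ours, and we recall it in Section \ref{sec:discussion}.

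\section{Methodology}\label{sec:meth}

\subsection{A trace inequality and finite sensitive inputs}\label{sec:finite}

If $A-B^+$ were PSD for every feasible $A$, problem (\ref{eq:SDP}) would be trivial. Example \ref{ex:sharp} below shows that this can fail. However, on each eigenvector of $B$, the matrix $A-B^+$ acts like one of the two PSD matrices $A$ and $A-B$. Any inequality between $v$ and $Mv$ that holds for both of these matrices $M$ therefore passes to $A-B^+$, one eigenvector at a time. Choosing the inequality $\|Mv\|^2\leq L\,v^TMv$ gives Theorem \ref{Th:SDP}.

\begin{theorem}\label{Th:SDP}
For any symmetric matrix $B$, the matrix $B^+$ is feasible for (\ref{eq:SDP}). If $A$ is feasible and $L>0$ is an upper bound for the eigenvalues of $A$ and of $A-B$, then
\begin{equation}\label{eq:main}
\|A-B^+\|_F^2\leq L\{\Tr(A)-\Tr(B^+)\}.
\end{equation}
In particular, every feasible $A\neq B^+$ has $\Tr(A)>\Tr(B^+)$, so that $B^+$ is the unique solution of (\ref{eq:SDP}).
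\end{theorem}

The last sentence is Theorem 1 of \citet{tuo2023}. It yields their optimal noise covariance
\begin{equation}\label{eq:opt}
\Sigma_{opt}=(K_{X,S}\Delta^{-1}K_{S,X}-K_{X,X}-V)^+.
\end{equation}

\begin{example}\label{ex:sharp}
Take $B=\operatorname{diag}(1,-1)$, $t>0$ and $s=\sqrt{t(1+t)}$. Let
\[
A=\begin{pmatrix}1+t&s\\ s&t\end{pmatrix},\quad\text{so that}\quad
A-B=\begin{pmatrix}t&s\\ s&1+t\end{pmatrix},\quad
A-B^+=\begin{pmatrix}t&s\\ s&t\end{pmatrix}.
\]
The first two matrices have eigenvalues $0$ and $L=1+2t$, so $A$ is feasible. The third has determinant $-t$ and is not PSD. Both sides of (\ref{eq:main}) equal $2t(1+2t)$, so the inequality is sharp.
\end{example}

\subsection{A variational formula and infinite sensitive inputs}\label{sec:infinite}

To protect an arbitrary non-empty set $S\subset\R^d$, \citet{tuo2023} generate the tolerance matrices from a positive definite kernel $H$. Let $\NH(S)$ be its reproducing kernel Hilbert space (RKHS) on $S$ \citep{aronszajn1950}. This is the Hilbert space of real functions on $S$ that contains $H(\cdot,t)$ and satisfies $g(t)=\langle g,H(\cdot,t)\rangle$ for all of its elements $g$ and all $t\in S$. When the restrictions of $K(\cdot,x_1),\ldots,K(\cdot,x_n)$ to $S$ lie in $\NH(S)$, we say that $G(S)$ \textit{exists}, and let $G(S)$ be their Gram matrix in that space. In that case, put
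\[
\Sigma_{opt}(S):=(G(S)-C)^+.
\]

Matrices $G(S)$ for different sets $S$ are defined in different spaces. To compare them we use a functional that does not involve $S$. For a function $g$, a finite list of points $T=(t_1,\ldots,t_r)$ with repetitions allowed, and $c\in\R^r$, let
\[
J_g(T,c):=2\sum_{j}c_jg(t_j)-\sum_{j,k}c_jc_kH(t_j,t_k).
\]
For $a\in\R^n$, write $g_a:=\sum_ia_iK(\cdot,x_i)$. Lemma \ref{lem:sup} shows that, whenever $G(S)$ exists,
\begin{equation}\label{eq:var}
a^TG(S)a=\sup\{J_{g_a}(T,c): T\text{ is a finite list in }S,\ c\text{ is arbitrary}\}.
\end{equation}
This is a variational form of the classical description of an RKHS by its finite restrictions; see \citet[Chapter 3]{paulsen2016}. It reduces the next theorem to two properties of a supremum.

\begin{theorem}\label{Th:minimum}
Let $H$ be positive definite, and assume that $G(S)$ exists.
\begin{enumerate}[1)]
\item If $\emptyset\neq S'\subset S$, then $G(S')$ exists and $G(S')\leq G(S)$.
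\item If $P$ is symmetric and $P\geq G(S_0)$ for all non-empty finite $S_0\subset S$, then $P\geq G(S)$.
\end{enumerate}
\end{theorem}

The original statement also asks that $H$ be continuous and $P$ positive definite; neither is needed. Theorems \ref{Th:SDP} and \ref{Th:minimum} together solve the owner's problem for a general $S$.

\begin{corollary}\label{cor:opt}
Under the conditions of Theorem \ref{Th:minimum}, consider all $\Sigma\geq0$ that satisfy (\ref{eq:privacy}) on every non-empty finite $S_0\subset S$, with $\Delta=H_{S_0,S_0}$. Among them, $\Sigma_{opt}(S)$ is the unique one of least trace.
\end{corollary}

In computations, $S$ is replaced by a finite subset. Theorem \ref{Th:limit} justifies this.

\begin{theorem}\label{Th:limit}
Let $H$ be continuous and positive definite, and assume that $G(S)$ exists. Let $S_1,S_2,\ldots$ be non-empty finite subsets of $S$ such that $\operatorname{dist}(s,S_m)\to0$ for every $s\in S$. Then $G(S_m)\to G(S)$ and $\Sigma_{opt}(S_m)\to\Sigma_{opt}(S)$ as $m\to\infty$.
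\end{theorem}

\citet{tuo2023} take $S$ to be the closure of $\lim_m S_m$ and assume that it is compact. Our distance condition then holds, whether the limit is set-theoretic or in the Hausdorff sense: it holds at each point of the limit, and extends to the closure by the triangle inequality. Compactness is not needed.

The inclusion $S_m\subset S$ is automatic for increasing sequences, and it is the situation described in the text introducing their theorem. Their formal statement only places $S_m$ in an ambient set $\mathcal{X}$. The next example shows that the inclusion has to be understood there too.

\begin{example}\label{ex:inclusion}
Let $d=n=1$, $x_1=1$, $V=0$, $K(x,y)=\exp\{-(x-y)^2/2\}$ and $H=K/2$. The sets $S_m=\{0,1/m\}$ converge to the compact set $S=\{0\}$ in both of the above senses, and $G(S)=2/e$. With $h=1/m$, inverting the $2\times2$ matrix $H_{S_m,S_m}$ gives
\[
G(S_m)=K_{X,S_m}H_{S_m,S_m}^{-1}K_{S_m,X}
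=\frac2e\left\{1+\frac{(e^h-1)^2}{e^{h^2}-1}\right\}\longrightarrow\frac4e.
\]
Hence $\Sigma_{opt}(S_m)\to4/e-1>0$, while $\Sigma_{opt}(S)=0$. In the limit, the two merging points protect $f'(0)$ as well as $f(0)$.
\end{example}

\section{Discussion}\label{sec:discussion}

Our proof of Theorem \ref{Th:SDP} needs none of the optimality conditions, existence arguments or descriptions of minimal upper bounds mentioned in Section \ref{sec:formulation}. The works cited there treat more general problems, so the fairer comparison is with the folklore proof, which runs as follows.
\begin{enumerate}[Step 1.]
\item Change basis so that $B$ is diagonal. Feasibility gives $A_{ii}\geq\max(\lambda_i,0)$, and summing identifies the optimal value.
\item For a minimizer $A$, deduce that for each $i$ the $i$th diagonal entry of $A$ or of $A-B$ is zero.
\item Show, for instance by $2\times2$ minors, that a zero diagonal entry of a PSD matrix forces its whole row to vanish.
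\item Assemble the rows obtained from the two matrices to conclude that $A=B^+$.
\end{enumerate}
We keep the eigenbasis and the choice between $A$ and $A-B$ from Step 1. But we feed that step the textbook inequality $M^2\leq LM$ in place of $0\leq M$, and Steps 2--4 then become unnecessary. The folklore proof is already short, so the saving is a matter of a few lines. What is gained is that no minimizer is ever examined, and that the conclusion is stronger: (\ref{eq:main}) is a sharp error bound for every feasible matrix. It also supplies the convergence of $\Sigma_{opt}(S_m)$ in Theorem \ref{Th:limit}. We do not know of an earlier appearance of (\ref{eq:main}), although so elementary an inequality may have been noticed before.

The proofs of \citet{tuo2023} are in a separate supplement that we have not seen, so our comparison is with the arguments described above. For Theorems \ref{Th:minimum} and \ref{Th:limit} we claim no new RKHS idea. Part 1) of Theorem \ref{Th:minimum} is a form of the restriction theorem of \citet{aronszajn1950}. The device of moving finitely many points into $S_m$ is used by \citet[Theorem 2]{iske2025} for nested sets whose fill distance tends to zero.

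\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{Th:SDP}]
The matrices $B^+$ and $B^+-B$ have eigenvalues $\max(\lambda_i,0)$ and $\max(-\lambda_i,0)$, so $B^+$ is feasible.

Let $v$ be one of the eigenvectors $v_i$ of $B$. Since $B^+v$ is $0$ or $Bv$, we have $(A-B^+)v=Mv$, where $M$ is $A$ or $A-B$. The eigenvalues of $M$ lie in $[0,L]$, so $M^2\leq LM$ and
\[
\|(A-B^+)v\|^2=v^TM^2v\leq L\,v^TMv=L\,v^T(A-B^+)v.
\]
By (\ref{eq:basis}), summing over $v=v_1,\ldots,v_n$ gives (\ref{eq:main}).
\end{proof}

\section{Proofs for infinite sensitive inputs}

We use two immediate consequences of the reproducing property. First, the functions $H(\cdot,t)$, $t\in S$, span a dense subspace of $\NH(S)$, because an element orthogonal to all of them vanishes on $S$. Second, if $H$ is continuous, so is every $g\in\NH(S)$, because
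\[
|g(s)-g(t)|^2\leq\|g\|^2\{H(s,s)-2H(s,t)+H(t,t)\}.
\]

\begin{lemma}\label{lem:sup}
Let $g$ be a real function on $S$, and let $\kappa$ be the supremum of $J_g(T,c)$ over all finite lists $T$ in $S$ and all $c$. Then $g\in\NH(S)$ if and only if $\kappa<\infty$, and in that case $\kappa=\|g\|^2$.
\end{lemma}

\begin{proof}
Put $u=\sum_jc_jH(\cdot,t_j)\in\NH(S)$ and $\ell=\sum_jc_jg(t_j)$, so that $J_g(T,c)=2\ell-\|u\|^2$. If $g\in\NH(S)$, then $\ell=\langle g,u\rangle$ and $J_g(T,c)=\|g\|^2-\|g-u\|^2$. The functions $u$ are dense, so $\kappa=\|g\|^2$.

Conversely, let $\kappa<\infty$. Replacing $c$ by $\tau c$ gives $2\tau\ell-\tau^2\|u\|^2\leq\kappa$ for all real $\tau$, whence $\ell^2\leq\kappa\|u\|^2$. In particular $\ell=0$ when $u=0$. Thus $u\mapsto\ell$ is a well-defined bounded linear functional on a dense subspace. By the Riesz representation theorem, there is $\tilde g\in\NH(S)$ with $\ell=\langle\tilde g,u\rangle$ for all $u$. Taking $u=H(\cdot,t)$ gives $g(t)=\tilde g(t)$ for each $t\in S$.
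\end{proof}

Since $a^TG(S)a$ is the squared norm of $g_a$ in $\NH(S)$, formula (\ref{eq:var}) follows.

\begin{proof}[Proof of Theorem \ref{Th:minimum}]
1) Every list in $S'$ is a list in $S$. So, for each $a$, the supremum of $J_{g_a}$ over lists in $S'$ is at most $a^TG(S)a$. By Lemma \ref{lem:sup}, each $g_a$ belongs to $\NH(S')$. Hence $G(S')$ exists and $a^TG(S')a\leq a^TG(S)a$.

2) A list $T$ in $S$ lies in a finite set $S_0\subset S$, so $J_{g_a}(T,c)\leq a^TG(S_0)a\leq a^TPa$ by (\ref{eq:var}). Taking the supremum over $T$ and $c$ gives $a^TG(S)a\leq a^TPa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
For a finite set $S_0$, merging repeated points in (\ref{eq:var}) gives
\[
a^TG(S_0)a=\sup_c\,\{2a^TK_{X,S_0}c-c^TH_{S_0,S_0}c\}=a^TK_{X,S_0}H_{S_0,S_0}^{-1}K_{S_0,X}a.
\]
By Section \ref{sec:formulation}, the constraint on $S_0$ is therefore $C+\Sigma\geq G(S_0)$. By Theorem \ref{Th:minimum}, these constraints all hold if and only if $C+\Sigma\geq G(S)$. Now apply Theorem \ref{Th:SDP} with $B=G(S)-C$.
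\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:limit}]
Fix $a\in\R^n$, a list $T$ in $S$ and coefficients $c$. Form $T_m$ by replacing each point of $T$ with a nearest point of $S_m$. Then $T_m\to T$. Since $H$ and $g_a$ are continuous on $S\times S$ and $S$, respectively, (\ref{eq:var}) gives
\[
\liminf_m a^TG(S_m)a\geq\lim_mJ_{g_a}(T_m,c)=J_{g_a}(T,c).
\]
The supremum of the right side is $a^TG(S)a$, and $G(S_m)\leq G(S)$ by Theorem \ref{Th:minimum}. Hence $a^TG(S_m)a\to a^TG(S)a$ for every $a$. By polarization, the PSD matrices $E_m:=G(S)-G(S_m)$ tend to $0$.

Now put $B=G(S)-C$ and $B_m=G(S_m)-C=B-E_m$. The matrix $B_m^++E_m$ is feasible for (\ref{eq:SDP}), so $\Tr(B^+)-\Tr(B_m^+)\leq\Tr(E_m)$ by Theorem \ref{Th:SDP}. Next, $B^+$ is feasible for (\ref{eq:SDP}) with $B_m$ in place of $B$, and both $B^+$ and $B^+-B_m$ are at most $B^++C$. Let $L$ be the largest eigenvalue of $B^++C$, which does not depend on $m$. Then (\ref{eq:main}) gives
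\[
\|\Sigma_{opt}(S)-\Sigma_{opt}(S_m)\|_F^2=\|B^+-B_m^+\|_F^2\leq L\Tr(E_m)\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
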